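# LINEARLY STABLE, YET DIVERGENT: DISPLACEMENT MATCHING NEAR A NARROW GAUSSIAN TEACHER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Displacement Matching (DM) distills a few-step generator by adding the teacher–student difference of posterior means to each prediction head. In the population limit, the teacher is its only fixed point. We show that this guarantee cannot be strengthened to convergence, even locally. Fix any schedule with $K\ge2$ steps and a centered Gaussian teacher on the line whose variance is below a schedule-dependent threshold. For every small $\delta$, we construct a student whose transitions are exact probability-flow maps and whose density is within a factor $1\pm\delta$ of the teacher's. From this student, exact population DM sends almost every output to infinity. This happens for every sequence of step sizes in $(0,1]$ with infinite sum, and the mass remaining in $[-1,1]$ after a long training time $t$ has order $t^{1-K}$. The linearized iteration nevertheless converges. Divergence comes from a nonlinear front, which reverses the sampler's transitions in the far tail and then travels inward.

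## 1 INTRODUCTION

Displacement Matching (Anonymous, 2027) trains a deterministic few-step generator by regression at re-noised outputs. For distillation, the regression target is the teacher's posterior mean minus the student's. Its Proposition 1 proves that the population update is stationary exactly when the two output laws agree. This identifies the possible equilibrium but leaves open whether training approaches it. Distribution Matching Distillation (DMD; Yin et al., 2024) propagates the same signal back through the generator and obtains the gradient of a divergence. DM omits that step, and no decreasing objective is known for it.

We show that convergence can fail under favorable conditions. Our teacher is a one-dimensional Gaussian of small variance. All posterior means and regressions are exact. The initial student satisfies the forward-consistency and flow-consistency assumptions, (P1) and (P2\*), of the DM analysis. Its law is an arbitrarily small bounded tilt of the teacher.

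The mechanism is a mismatch between where an error originates and where DM applies the correction. An erroneous output changes the posterior mean near its re-noised location, so DM changes the head there. The state that produced the output may lie elsewhere. Once a transition has the wrong sign in its tail, it produces rare large outputs. Their correction reverses the transition slightly closer to the origin, where there is more probability mass. The process then repeats.

The main difficulty is that this front starts with exponentially small mass and moves slowly. We must prove that it survives every other effect of training, and that the student does not recover afterwards. Our contributions are:

1. We prove that every sufficiently narrow centered Gaussian teacher is a linearly stable fixed point of population DM (Proposition 1).
2. For the same teachers and every schedule with $K\ge2$, we construct arbitrarily close flow-consistent students that diverge, and we determine their rate of escape (Theorem 1).
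3. We extend the example to fixed positive level weights and to every nondegenerate centered Gaussian in $\mathbb R^d$ with one sufficiently narrow direction (Section 3).

## 2 CONSTRUCTION

### 2.1 Student and Population Update

A schedule is a sequence $(\alpha_k,\sigma_k)_{k=0}^K$ from $(0,1)$ to $(1,0)$ along which $\lambda_k=\alpha_k/\sigma_k$ strictly increases. A student with heads $f_0,\dots,f_{K-1}$ maps a seed $X_0=Z\sim\mathcal N(0,1)$ to $Y=X_K$ by

$$X_{k+1}=\alpha_{k+1}f_k(X_k)+\sigma_{k+1}\frac{X_k-\alpha_kf_k(X_k)}{\sigma_k}. \tag{1}$$

The *exact sampler* of a law $p$ is the student whose transitions are the probability-flow maps of $p$. It satisfies (P1) and (P2\*). For the smooth laws used here, these maps are the increasing rearrangements between consecutive noised marginals.

Let $\mu_{p,k}(x)=\mathbb E[Y\mid\alpha_kY+\sigma_kZ'=x]$, where $Y\sim p$ and $Z'$ is an independent standard Gaussian. With teacher $p_T$ and current output law $p_n$, population DM is

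$$f_k^{n+1}=f_k^n+\eta_n\big(\mu_{p_T,k}-\mu_{p_n,k}\big),\qquad 0\le k<K. \tag{2}$$

The choice $\eta_n=1$ gives the exact minimizer of the DM regression. Smaller steps correspond to an exponential moving average of the heads. We call the steps *admissible* if $0<\eta_n\le1$ and $\sum_n\eta_n=\infty$. From now on we index iterates by the training time $t=\eta_0+\dots+\eta_{n-1}$.

### 2.2 From Posterior Displacements to Density Ratios

Let $p_T=\mathcal N(0,\tau^2)$, and put

$$L=K-1,\qquad \epsilon_k=\lambda_k^2\tau^2,\qquad \kappa_k=\sqrt{1+\epsilon_k},\qquad \rho_k=\lambda_k\tau/\kappa_k .$$

In the coordinates $x_k=X_k/(\sigma_k\kappa_k)$, every noised teacher marginal is standard Gaussian. Write $x_{k+1}=F_k(x_k)$ for $0\le k\le L$, with $x_{L+1}=Y$. The teacher's exact sampler is $\bar F_k(x)=x$ for $k<L$ and $\bar F_L(x)=\tau x$.

For $1\le k\le L$, the density ratio of the re-noised student to the re-noised teacher is $h_k(x)=\mathbb E\,\Gamma_k(x,Y)$, where

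$$\Gamma_k(x,y)=\kappa_ke^{x^2/2-(\kappa_kx-\lambda_ky)^2/2}=\kappa_ke^{-\epsilon_kx^2/2+\lambda_k\kappa_kxy-\lambda_k^2y^2/2}. \tag{3}$$

Differentiation shows that $u_k:=h_k'/h_k$ equals $\lambda_k\kappa_k$ times the student's posterior mean minus the teacher's. One step of size $\eta$ therefore reads

$$F_k\leftarrow F_k-\eta\beta_ku_k,\qquad \beta_k=\frac{\lambda_{k+1}-\lambda_k}{\lambda_k\kappa_k\kappa_{k+1}}\ \ (1\le k<L),\qquad \beta_L=\frac1{\lambda_L\kappa_L}. \tag{4}$$

At level zero the displacement is the difference of means. Our example has odd transitions, so this difference vanishes and $F_0$ never changes.

### 2.3 Linear Stability and Nonlinear Divergence

**Proposition 1** (Linear stability)**.** *Fix a schedule with $K\ge2$ and let $\tau$ be sufficiently small. Linearize (2) at the exact sampler of $\mathcal N(0,\tau^2)$. Under any admissible steps, the $L^2$ norm of the output perturbation is nonincreasing and tends to zero.*

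Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. Our initial law slightly favors the teacher's tails:

$$q\ \propto\ (1+\delta A)\,p_T,\qquad A(y)=\Phi(y/\tau-r)+\Phi(-y/\tau-r),\qquad r>0. \tag{5}$$

Since $0<A<1$, we have $\sup|q/p_T-1|\le\delta$.

**Theorem 1** (Divergence from arbitrarily close students)**.** *For every schedule with $K\ge2$ there are $\tau_0,c,C>0$ with the following property. Let $0<\tau\le\tau_0$ and $p_T=\mathcal N(0,\tau^2)$. For every sufficiently small $\delta>0$ there is an $r$ such that iteration (2), started at the exact sampler of (5) and run with any admissible steps, satisfies*

$$|Y^t|\to\infty\quad\text{for every seed }Z\ne0,$$

*and*

$$c\,t^{1-K}\le\mathbb P(|Y^t|\le1)\le C\,t^{1-K}\qquad\text{for all }t\ge\delta^{-10(K+1)}.$$

**Remark 1.** The teacher stays fixed as $\delta\to0$, and the initial student does not depend on the steps. Along the iteration, total variation distance to the teacher tends to one. The Wasserstein distances and both KL divergences tend to infinity.

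### 2.4 Why the Update Drives the Output to Infinity

Say that $F_k$ is *reversed* at $x>0$ if $F_k(x)$ is below a suitable negative multiple of $x$. The tilt in (5) produces a small positive $u_k$ far from the origin. The seeds responsible for it are barely affected by the update. The push therefore persists until every $F_k$ with $k\ge1$ is reversed somewhere.

A continuous odd map that is reversed at $x$ passes through every value in $[-x,x]$. The composed sampler consequently spreads mass of order $\phi(x)$, up to polynomial factors, over a long interval of outputs. By (3), some of these outputs have weight of order $e^{x^2/2}$ at the query $x-1/x$. The two exponentials cancel. The push just ahead of the front is thus only polynomially small, and the front advances.

Linear stability is what protects this process. It keeps the center of the distribution exponentially close to its initial state, so the center cannot produce a comparable opposing push. Once the front reaches a fixed radius, all trainable transitions become steeply decreasing near zero. The student is then wider than the teacher, and DM keeps lowering slopes that are already negative. Appendix B proves the propagation and Appendix C proves the escape.

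## 3 CONSEQUENCES AND SCOPE

**Higher dimensions.** Suppose the teacher is $\mathcal N(0,\tau^2)\otimes p'$ with $\tau\le\tau_0$, and $p'$ has an exact sampler. Start from the product of that sampler with ours. Posterior means factor, so the first coordinate follows Theorem 1 and the others stay fixed. After a rotation, this covers every nondegenerate centered Gaussian whose covariance has an eigenvalue at most $\tau_0^2$.

**Level weights.** The proof of Theorem 1 uses only that the $\beta_k$ are bounded above and below by positive constants. It applies when each level's update is multiplied by a fixed positive weight, with constants depending on those weights.

**Relation to DMD.** In our example, the KL divergence between the noised student and teacher at each level $1\le k\le L$ starts below $\delta^2$ and tends to infinity. Hence DM is not a descent method for any positive combination of these divergences, however small its steps.

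**Limitations.** The restriction $K\ge2$ is necessary, because one-step DM only adjusts the mean. Our threshold $\tau_0$ is small and is not optimized. We do not prove divergence for wide teachers, for generic initializations, or from the teacher's own denoiser. The construction also uses the fact that population regression updates extremely rare states. It limits the population theory of DM and makes no prediction about a finite network trained on finite samples.

## 4 RELATED WORK

**Convergence of distribution matching.** Kim et al. (2026) exhibit a point-mass student that is stationary for an integrated KL objective with a two-component teacher. This rules out convergence from arbitrary initializations. Stéphanovitch and Aamari (2026) study drifting, which moves outputs along a smoothed score difference. They prove a logarithmic worst-case lower bound at a fixed Gaussian bandwidth, and local exponential convergence near a Gaussian when a continuum of bandwidths is used. These obstructions concern a spurious equilibrium or a slow rate. Theorem 1 gives escape to infinity from every neighborhood of the only equilibrium law. Huang et al. (2026) report empirical collapse when forward-process reward training is applied directly to few-step generators. There the head is treated as a posterior mean, an error absent from (2).

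**Stability by linearization.** Spectral analysis is the usual route to local results for GANs (Nagarajan & Kolter, 2017; Mescheder et al., 2018), and Zhao et al. (2026) use it for a regularized distillation objective. Testing an algorithm on the simplest possible target follows the Dirac-GAN of Mescheder et al. In our example the linearized decay rates are positive but accumulate at zero, and they do not determine nonlinear stability. The proof uses the classical Mehler expansion and the interval-covering idea from one-dimensional dynamics (Li & Yorke, 1975). We borrow the language of fronts from pattern formation (van Saarloos, 2003).

## 5 CONCLUSION

Uniqueness of the teacher fixed point is compatible with divergence of population DM. For every schedule with at least two steps, a sufficiently narrow Gaussian teacher has arbitrarily close flow-consistent students that escape to infinity. A convergence theorem covering these teachers must further restrict the students or change the update. It remains open whether constraining the transitions to be increasing, or suppressing updates at rare states, restores convergence.

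## A PRELIMINARY ESTIMATES

### A.1 Conventions

Fix

$$c_0=\min\Big\{\frac1{8L},\frac1{2000\lambda_L}\Big\},\quad C_1=100\lambda_L^2,\quad \Lambda=2+\frac8{\lambda_1},\quad m=2L+3,\quad N=7(m+6)^L.$$

Choose $C_2,\ D,\ R_*,\ S,\ 1/\tau_0$ in this order, each sufficiently large in terms of the schedule and its predecessors. In particular, $\tau\le1$ and $\epsilon_k\le1$. Finally take $R_0$ large in terms of all these constants and $\tau$, and set

$$\delta=R_0^{-1/5},\qquad r=C_2\tau R_0,\qquad \theta_R=\exp(-C_1\tau^2R^2-R),\qquad \theta_0=\theta_{R_0}.$$

For $R\ge R_*$ we have $e^{-R^2/400}\le\theta_R\le e^{-R}$. Small powers of $\theta_R$ therefore absorb fixed powers of $R$.

Generic constants $c,C>0$ depend only on the schedule, $C_2$ and $D$. In particular, $c\le\beta_k\le C$. Since transitions are odd, we state their bounds for $x\ge0$. We drop the level index from statements that hold for every $1\le k\le L$. Time integrals denote sums weighted by step sizes. Rounding a time to the training grid changes it by at most one, which the estimates absorb.

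### A.2 Posterior estimates

Let $U=\lambda\kappa Y$, and let $\mathbb E_x$ denote posterior expectation at the query $x$. Then $\nu(x):=u(x)+\epsilon x$ satisfies $\nu(x)=\mathbb E_xU$ and $\nu'(x)=\mathrm{Var}_x\,U\ge0$.

**Lemma 1.** *For $i\le2$,*

$$|\partial_x^i\Gamma(x,y)|\le C(1+x^2)\min\{e^{x^2/2},e^{2\lambda_L|xy|}\}, \tag{6}$$

$$(1+y^2)|\partial_x^i\Gamma(x,y)|\le Ce^{-\lambda^2y^2/4}\qquad\text{if }\lambda|y|\ge8|x|. \tag{7}$$

*If $g$ is the integral of $\Gamma(\cdot,y)$ against a nonzero finite symmetric measure, then for $x>0$,*

$$\frac{g'(x)}{g(x)}\ge\max\Big\{-\epsilon x,\ \frac1x\log\frac{g(x)}{g(0)}-\frac{\epsilon x}2\Big\}. \tag{8}$$

*For every symmetric output law,*

$$|u'(x)|\le C\big(1+x^2+\log(2/h(0))\big). \tag{9}$$

*Proof.* Bounds (6) and (7) follow from the two forms of (3) and $\kappa\le\sqrt2$. The function $\log g(x)+\epsilon x^2/2$ is even and convex, which gives (8) and $h(x)\ge e^{-\epsilon x^2/2}h(0)$. For (9), split $\mathbb E_xU^2$ at $\lambda|Y|=8|x|+2\sqrt{\log(2/h(0))}$ and apply (7). □

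By (9), transitions have polynomial growth at each finite time. Thus the output mean exists and equals zero, as used in Section 2.2.

### A.3 The initial student

**Lemma 2.** *The exact sampler of $q$ has the following properties.*

*(a) For $0\le k\le L$, we have $0<(F_k^0)'\le2$ and $|F_k^0(x)-\bar F_k(x)|\le C\delta/(1+x)$. On $[0,r/6]$, we have $|F_k^0-\bar F_k|\le\theta_0$.*

*(b) $\mathbb P(|Z|>r/8)\le\theta_0^2$, and $|Y^0-\tau Z|\le1/R_0$ for every seed.*

*(c) On $[0,\infty)$, we have $\frac12\le h^0\le2$, $\ 0\le(h^0)'\le1$ and $(h^0)''\le x(h^0)'+\theta_0$. Moreover, $(h^0)'\le\theta_0$ on $[0,2R_0]$ and $(h_k^0)'(r/\rho_k)\ge c\tau\delta$.*

*Proof.* Set $\rho_{L+1}=1$ and $d_k=(2-\rho_k^2)^{-1/2}$. Gaussian integration gives

$$h_k^0(x)=\mathcal Z^{-1}\big[1+\delta\Phi(d_k(\rho_kx-r))+\delta\Phi(-d_k(\rho_kx+r))\big],\qquad 0\le\mathcal Z-1\le e^{-r^2/4}.$$

For $k=L+1$ this is $q/p_T$ in the variable $y/\tau$. Once $R_0\ge\tau^{-2}$, we have $\theta_0\ge\exp(-(C_1+1)r^2/C_2^2)$. By the choice of $C_2$, each bound of the form $Ce^{-cr^2}$ below is at most $\theta_0^2$.

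Where $\rho_kx\le r/4$, the function $h_k^0-1$ and its first two derivatives are $O(e^{-r^2/8})$. For $k\le L$ this region contains $[0,2R_0]$. Direct differentiation also gives $(h_k^0)''\le\rho_kr(h_k^0)'+Ce^{-r^2/8}$. Since $\rho_kr\le2R_0$, these facts and the formula for $h_k^0$ prove (c).

Let $Q_k$ be the increasing map carrying $\phi$ to $h_k^0\phi$. Then

$$F_0=Q_1,\qquad F_k^0=Q_{k+1}\circ Q_k^{-1}\ \ (1\le k<L),\qquad F_L^0=\tau Q_{L+1}\circ Q_L^{-1}.$$

We have $\Phi(-z)/\Phi(-Q_k(z))\in[1-\delta,1+\delta]$, and the Gaussian hazard rate at $z\ge0$ is at least $c(1+z)$. Hence $|Q_k(z)-z|\le C\delta/(1+z)$. The change-of-variables formula then gives $Q_k'=1+O(\delta)$.

For $z\le r/5$ we have $|\Phi(Q_k(z))-\Phi(z)|\le Ce^{-r^2/8}$, so $|Q_k(z)-z|\le Ce^{-3r^2/32}$. This proves (a). It also bounds $Y^0-\tau Z=\tau(Q_{L+1}(Z)-Z)$ when $|Z|\le r/8$. The other seeds have probability at most $e^{-r^2/128}$ and satisfy $|Y^0-\tau Z|\le C\tau\delta/r\le1/R_0$. □

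### A.4 Reversed transitions spread mass

**Lemma 3** (Covering)**.** *Let $\xi_1,\dots,\xi_{L+1}>0$. Suppose that, for $1\le k\le L$, we have $F_k(\xi_k)\le-\xi_{k+1}$ and $F_k'\ge-\ell_k$ on $[0,\xi_k]$. Then every Borel set $I\subset[-\xi_{L+1},\xi_{L+1}]$ satisfies*

$$\mathbb P(Y\in I)\ge\frac{\phi(\xi_1)\,|I|}{2\ell_1\cdots\ell_L}.$$

*Proof.* On $[-\xi_k,\xi_k]$, the map $F_k$ crosses each value in $(-\xi_{k+1},\xi_{k+1})$. At the first crossing, $-\ell_k\le F_k'\le0$. By the area formula, any Borel set $I'$ of such values has a preimage of measure at least $|I'|/\ell_k$ in $[-\xi_k,\xi_k]$. Iterate backwards and use that $x_1$ has the fixed density $h_1^0\phi\ge\phi/2$. □

**Lemma 4** (Push behind the front)**.** *Let $x\ge R_*$. Suppose that on $[0,x/2]$ every $F_k$, $k\ge1$, takes a value at most $-\Lambda x/2$ and satisfies $F_k'\ge-\exp(x^{7/4})$. Then $u(x)\ge x/4$.*

*Proof.* Apply Lemma 3 to $I=[\kappa x/\lambda,\kappa x/\lambda+1]$, on which $\Gamma(x,\cdot)\ge ce^{x^2/2}$. This gives $h(x)\ge c\exp(3x^2/8-Lx^{7/4})$. Now use (8) and $h(0)\le2$. □

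### A.5 Proof of Proposition 1

Put $\gamma_L=1$ and $\gamma_k=\tau$ for $k<L$. Every sampler satisfies the telescoping identity

$$Y-\tau Z=\sum_{k=0}^L\gamma_k(F_k-\bar F_k)(x_k). \tag{10}$$

An output perturbation $v(Z)$ changes $u_k$ to first order by

$$\mathcal L_kv(x)=\mathbb E[\partial_x\partial_y\Gamma_k(x,\tau Z)\,v(Z)].$$

Mehler's formula states that $\Gamma_k(x,\tau z)=\sum_j\rho_k^j\,\mathrm{He}_j(x)\mathrm{He}_j(z)/j!$, where the $\mathrm{He}_j$ are the Hermite polynomials. Therefore

$$\mathcal L_k\mathrm{He}_j=(\lambda_k/\kappa_k)(j+1)\rho_k^j\,\mathrm{He}_j .$$

By (4) and (10), the linearized step is $v\leftarrow v-\eta\mathcal Lv$, where $\mathcal L=\sum_{k=1}^L\gamma_k\beta_k\mathcal L_k$, plus a term $O(\eta\tau)\,\mathbb Ev$ from level zero. For $j\ge1$, the eigenvalues lie in $(0,C\tau]\subset(0,1]$. The constant mode has eigenvalue $1+O(\tau)$. Each Hermite coefficient thus decreases in modulus to zero, and dominated convergence finishes the proof. □

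## B PROPAGATION OF THE FRONT

Write $\Delta_k=F_k-F_k^0$. Let $R_i=4^{-i}R_0$, and let $i_*$ be the last index with $R_i\ge R_*$. Set $T_{-1}=0$. Let $T_i$ be the first time from $T_{i-1}$ onward at which

$$\max_k\sup_{[0,R_i]}|\Delta_k|>c_0R_i .$$

*Stage $i$* consists of the times $T_{i-1}\le t<T_i$. Throughout this appendix, $R=R_i$ and $\theta=\theta_R$.

**Proposition 2** (One stage)**.** *For $0\le i\le i_*$, the following hold.*

*(a) At time $T_{i-1}$, we have $|\Delta|,|\Delta'|\le\theta$ on $[0,2R]$.*

*(b) $cR^{3/2}\le T_i-T_{i-1}\le R^m$.*

*(c) At time $T_i$, we have $F\le-R^2$ on $[DR/8,DR]$.*

### B.1 The center exerts a negligible push

Define the contribution of rare seeds and the associated push by

$$J(x)=\mathbb E[\Gamma(x,Y);\,|Z|>R/3],\qquad W=\frac{(h^0)'+RJ}{1+J}.$$

Note that $(h^0)'\le W\le R$. By (6) and the choice of $c_0$,

$$\mathbb E\big[|\partial_x^j\Gamma(x,Y)|;\ |Z|>R/3,\ |Y|\le2c_0R\big]\le e^{-R^2/20}\qquad(x\le2R,\ j\le2). \tag{11}$$

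**Lemma 5.** *Assume Proposition 2(a) for stage $i$. At each time of this stage with $t\le T_{i-1}+R^m$, we have $h(0)\ge1/3$ and*

$$|u|,|u'|\le\theta^{0.8}\qquad\text{on }[0,R/2], \tag{12}$$

$$cW-\theta^{1/2}\le u\le CW+\theta^{1/2},\qquad u'\le CRW+\theta^{1/2}\qquad\text{on }[0,DR]. \tag{13}$$

*Proof.* Let $\chi=\mathbf 1\{|Z|\le R/3\}$, and define

$$v=\chi\,(Y-\tau Z),\qquad w=\chi\sum_{k=1}^L\gamma_k\Delta_k(Z).$$

Norms are taken with respect to the law of $Z$. We prove (12) by induction on time, together with

$$\|v-w\|_2\le C\theta,\qquad |u_k-\mathcal L_kv|\le\theta\quad\text{on }[0,R/2]. \tag{14}$$

**Step 1: the output perturbation stays small.** Summing (12) over earlier times gives $|\Delta|,|\Delta'|\le\theta^{0.7}$ on $[0,R/2]$. By Lemma 2, seeds with $|Z|\le R/3$ visit only states in $[-R/2,R/2]$. They satisfy $|Y-Y^0|\le C\theta^{0.7}$ and $|v|\le2/R$.

If also $|Z|\le r/8$, then $|x_k-Z|\le C\theta^{0.7}$ for $k\le L$. Equation (10) gives $|v-w|\le C(\theta_0+\theta^{1.4})$ for these seeds. Where $|Z|>r/8$ we have $|v-w|\le1$, and this event has probability at most $\theta_0^2$. This proves the first part of (14).

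By (14), each earlier step has the form

$$w\leftarrow(I-\eta\chi\mathcal L\chi)w+\eta\,O_{L^2}(\theta).$$

On odd functions, $\chi\mathcal L\chi$ is self-adjoint with spectrum in $[0,1]$. Hence $\|w\|_2\le CR^m\theta$ and $\|v\|_2\le\theta^{0.9}$.

**Step 2: rare seeds are negligible near the origin.** During the stage, seeds with $|Z|\le3R/4$ visit only states in $[-R,R]$ and have $|Y|\le2c_0R$. Apply (11) to these seeds and (6) to the others. For $x\le R/2$ and $j\le2$,

$$|J^{(j)}(x)|\le e^{-R^2/20}+CR^2e^{-9R^2/32+R^2/8}\le\theta^2 .$$

Since $\tau D$ is small, (6) also gives

$$\mathbb E[|\partial_x^j\Gamma(x,\widetilde Y)|;\,|Z|>R/3]\le\theta^2\qquad\big(x\le DR,\ \widetilde Y\in\{\tau Z,Y^0\}\big). \tag{15}$$

**Step 3: linearization.** For $x\le R/2$ and $|Z|\le R/3$, expand $\partial_x^j\Gamma(x,\tau Z+v)$ in $v$. Its first two $y$-derivatives on the relevant segment are bounded by $M=CR^4e^{\lambda_L\tau R|Z|}$. The choice of $C_1$ gives $\|M\|_4\le\theta^{-0.05}$.

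The expected linear term is therefore at most $\theta^{0.85}$ in modulus. Since $|v|\le1$, Hölder's inequality bounds the expected remainder by $\|M\|_4(\mathbb Ev^2)^{3/4}\le\theta^{1.3}$. Together with Step 2, this gives

$$h-1,\ h',\ h''=O(\theta^{0.85}),\qquad h_k'=\mathcal L_kv+O(\theta^{1.3}).$$

These imply (12) and (14), which closes the induction.

**Step 4: the larger interval.** On $[0,DR]$, write $h=h^0+J+e$. For $|Z|\le R/3$,

$$|\partial_x^j\Gamma(x,Y)-\partial_x^j\Gamma(x,Y^0)|\le CR^3\theta^{0.7}\,\Gamma(x,Y^0).$$

Using $h^0\le2$ and (15), we obtain $|e^{(j)}|\le\theta^{0.6}$ for $j\le2$. In particular, $(1+J)/3\le h\le3(1+J)$.

Splitting at $\lambda|Y|=8DR$ and using (7) gives

$$|J'|\le CRJ+\theta,\qquad |J''|\le CR^2J+\theta.$$

We also have $J(0)\le2e^{-R^2/18}$. Where $J\ge\theta$, inequality (8) gives $J'/J\ge R/(40D)$. Elsewhere it gives $J'\ge-R\theta$. In both cases $J'\ge cRJ-CR\theta$. Substitute these bounds and Lemma 2(c) into $u=h'/h$ and $u'\le h''/h$ to obtain (13). □

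Since $W\ge0$, Lemma 5 has the following consequence.

**(M) Near-monotonicity.** Over the times covered by Lemma 5, the total upward movement of $F(x)$ is at most $\theta^{1/3}$ for each $x\in[0,DR]$. The sum of these bounds over all stages is at most one.

### B.2 Proof of Proposition 2

We use induction on $i$. Part (a) is trivial for $i=0$. For $i\ge1$, sum (12) over the preceding stage and use $\theta_{4R}^{0.7}\le\theta_R$. By (M), $F(x)\le2x+1$ on $[0,DR]$ at all times considered below.

**Step 1: every level is reversed somewhere.** Put $H=\Lambda DR$ and $T_\circ=R_0^{5/4}$. If $i\ge1$, the preceding stage's conclusion (c) and (M) give $F(DR/2)\le-H$.

If $i=0$, then $W_k(r/\rho_k)\ge c\tau\delta$, and $2R_0\le r/\rho_k\le DR_0/4$. Since $CR_0/(\tau\delta)\le T_\circ/4$ for large $R_0$, inequality (13) yields

$$F_k^t(r/\rho_k)\le-\Lambda DR_0\qquad\text{for }T_\circ/4\le t\le\min\{T_0,R_0^m\}. \tag{16}$$

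In either case, let $\xi_k\le DR/2$ be the first positive point at which $F_k=-H$.

**Step 2: slopes before the first crossing.** Let $i'\le i$ be the last index with $2R_{i'}\ge DR$, or zero if there is none. Then $R_{i'}\le2DR$. At time $T_{i'-1}$ we have $|\Delta|,|\Delta'|\le1$ on $[0,DR]$.

In each stage $l$ from $i'$ to $i$, inequality (13) implies $u'\le CR(u+2\theta_{R_l}^{1/2})$ on this interval. Integrating in time gives

$$-\Delta'\le CR(2-\Delta).$$

On $[0,\xi_k]$ we have $-\Delta_k\le H+2DR$. Hence $F_k'\ge-CR^2$ there.

**Step 3: the front advances.** Suppose $F_1(x)\le-H$ from some time onward, where $R\le x\le DR/2$. Put $x'=x-1/R$ and $I=[\kappa_1x'/\lambda_1,\kappa_1x'/\lambda_1+1]$. Lemma 3 and Step 2 give

$$\mathbb P(Y\in I)\ge c\,\phi(x)R^{-2L}.$$

Seeds with $|Z|\le R/3$ have $|Y|\le\tau R+1$, so they do not reach $I$. Consequently,

$$J_1(x')\ge c\,e^{(x'^2-x^2)/2}R^{-2L}\ge cR^{-2L},\qquad u_1(x')\ge cR^{1-2L}.$$

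After a further time $CR^{2L}$ we have $F_1(x')\le-H-1$. By (M), it then stays below $-H$.

At most $DR^2$ repetitions bring this point into $[0,R]$, which forces the stage to end. The total time is at most $R^{5/4}+CR^{2L+2}<R^m$. Thus Lemma 5 applies throughout, and the upper bound in (b) follows.

**Step 4: the stage cannot end quickly.** Call a time *active* if $J_k(x)\ge\theta$ for some $k$ and some $x\le2R$. By (13) and Lemma 2(c), inactive times change $\Delta$ on $[0,2R]$ by at most one in total. Active times change it at rate at most $CR$.

For integers $0\le l\le R^{3/2}$, put $\varrho_l=R+lR^{-1/2}$. Let $T^{(l)}$ be the first time from $T_{i-1}$ onward with $\max_k\sup_{[0,\varrho_l]}|\Delta_k|>c_0R$. These times are nonincreasing in $l$, and $T^{(0)}=T_i$.

Before $T^{(l+1)}$, part (a) and (M) give $-c_0R\le\Delta\le2\theta^{1/3}$ on $[0,\varrho_{l+1}]$. By Lemma 2(a), each $F_k$ with $k<L$ then maps $[-X,X]$ into $[-X-C/R,X+C/R]$ whenever $R/2\le X\le\varrho_{l+1}$. Seeds with $|Z|\le\varrho_{l+1}-C/R$ therefore have $|Y|\le2c_0R$. For $x\le\varrho_l$, equations (3) and (11) yield

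$$J(x)\le e^{-R^2/20}+2e^{\varrho_l^2/2-(\varrho_{l+1}-C/R)^2/2}\le e^{-\sqrt R/2}.$$

It follows that $|\Delta|\le1$ on $[0,\varrho_l]$ at time $T^{(l+1)}$. Each interval $[T^{(l+1)},T^{(l)})$ must therefore contain active time at least $c$. The total active time is at least $cR^{3/2}$, which completes (b).

**Step 5: active times push every level.** At an active time, (7) and (11) show that outputs with $2c_0R\le|Y|\le16R/\lambda_1$ contribute at least $\theta/2$ to some $J_k(x)$ with $x\le2R$. Since $\Gamma\le2e^{2R^2}$ there,

$$\mathbb P\big(|Z|>R/3,\ 2c_0R\le|Y|\le16R/\lambda_1\big)\ge e^{-3R^2}.$$

Half of this mass has $Y>0$. For every level and every $x\in[DR/8,DR]$, equation (3) gives

$$J(x)\ge\tfrac12\exp\Big(R^2\Big[\frac{\lambda_1c_0D}4-3-\frac{128\lambda_L^2}{\lambda_1^2}-\frac{\epsilon_LD^2}2\Big]\Big)\ge1,$$

by the choices of $D$ and $\tau_0$. Thus $u(x)\ge cR$ at active times. Step 4 and (M) give

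$$F^{T_i}(x)\le2DR+2-cR^{5/2}\le-R^2,$$

which is (c). □

## C ESCAPE TO INFINITY

Put $T_*=T_{i_*}$ and $a=DR_{i_*}/8$. Then $cR_0^{3/2}\le T_0\le T_*\le2R_0^m$ and $a\le DR_*/2$.

### C.1 The reversed region

We first record a slope bound:

$$|(F^t)'|\le x^{m+3}\quad\text{on }[0,x],\qquad\text{for }t\le T_i,\ x\ge2R_i. \tag{17}$$

Indeed, let $i'\le i$ be the last index with $2R_{i'}\ge x$, or zero if there is none. Then $R_{i'}\le2x$, and $|\Delta'|\le1$ on $[0,x]$ up to time $T_{i'-1}$. The remaining time is at most $Cx^m$, during which (9) gives $|u'|\le Cx^2$.

Define $a(t)=DR_i/2$ during stage $i$, $a(T_*)=a$, and

$$b(t)=DR_0\max\{1,t/T_\circ\}^N.$$

For $t\ge T_*$ we have $t/T_\circ\ge t^{1/7}$, so $b(t)\ge t^{N/7}$.

**Lemma 6.** *For $T_\circ/2\le t\le T_*$, we have $F^t(x)\le-2\Lambda x$ on $[a(t),b(t)]$.*

*Proof.* Use induction on time. At any earlier time $t'$ when the claim holds, Lemma 4 and (17) give $u(x)\ge x/4$ on $[2a(t'),2b(t')]$.

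First let $x\le DR_0$. When $x$ enters the interval $[a(t),b(t)]$, it satisfies $F(x)\le-2\Lambda x-1$. For $x<DR_0/2$, this is Proposition 2(c). For $x\ge DR_0/2$, it follows from (16) and Lemma 4, applied during $[T_\circ/4,T_\circ/2]$. Afterwards $F(x)$ decreases whenever $x\ge2a(t')$. At all other times it rises by at most one in total, by (M).

Now let $DR_0<x\le b(t)$. Then $t>T_\circ$, and $2a(t')\le x\le2b(t')$ for $t'\in[2^{-1/N}t,t)$. At all times $u(x)\ge-\epsilon x$. Therefore

$$F^t(x)\le(2+C\tau^2t-ct)\,x\le-2\Lambda x. \tag{18}$$

This closes the induction. □

### C.2 Proof of Theorem 1

For $t\ge T_*$, set

$$s=t-T_*,\qquad \bar s=\max\{s,S\},\qquad B=B(s)=(\log\bar s)^{2/3}.$$

Round $S$ up so that $T_*+S$ is a training time. Note that $e^{-cB^2}$ decays faster than any power of $\bar s$, while $e^{CaB}$ grows more slowly than any positive power.

**Step 1: a priori bounds.** For all $s\ge0$,

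$$|F'|\le\bar s^2x^{m+3}\ \text{ on }[0,x]\quad(x\ge a),\qquad h(0)\ge\bar s^{-3L}. \tag{19}$$

The first bound gives $\mathbb P(|Y|\le1)\ge c(\bar s^2a^{m+3})^{-L}$, which implies the second. The second bound at earlier times, together with (9) and (17), implies the first. Hence both hold by induction. They show that seeds with $|Z|\le B$ visit only states of size at most $\bar s^{(m+6)^L}\le b(t)$.

Define $G_k=\beta_k\int_{T_*}^t\nu_k$ and $g_k=G_k'(0)$. Then $G_k$ is increasing, $g_k\le\bar s^2$, and

$$F_k^t(x)=F_k^{T_*}(x)+\beta_k\epsilon_ksx-G_k(x). \tag{20}$$

By symmetry,

$$\nu(x)=\frac{\mathbb E_0[U\sinh xU]}{\mathbb E_0[\cosh xU]},\qquad \nu'(x)\le\mathbb E_0[U^2\cosh xU].$$

By (3) and (19), $\mathbb E_0[(1+U^2)e^{a|U|};|U|>B]\le\bar s^{-2}$. Hence $\nu'(x)\le e^{Bx}\nu'(0)+\bar s^{-2}$ on $[0,a]$, and $\nu(x)\ge x\nu'(0)/2$ on $[0,1/B]$. Since $B$ is nondecreasing, integration in time gives

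$$G_k'(x)\le e^{Bx}g_k+1\ \text{ on }[0,a],\qquad G_k(x)\ge g_kx/2\ \text{ on }[0,1/B]. \tag{21}$$

Finally, $\mathbb E[Y^2e^{-\lambda^2Y^2/2}]/\mathbb E[e^{-\lambda^2Y^2/2}]$ is nonincreasing in $\lambda$. Thus

$$g_{k'}\le Cg_k\qquad\text{for }k'\ge k. \tag{22}$$

**Step 2: the invariants.** We prove the following by induction on time, for a constant $c_1\in(0,1/4]$ depending only on the schedule.

- **(I)** For $s\ge0$, $F(x)\le-\Lambda x$ on $[a,b(t)]$.
- **(II)** For $s\ge S$, $u(x)\ge c_1x$ on $[0,2b(t)]$.

Whenever (I) holds, Lemma 4 and (19) give

$$u(x)\ge x/4\qquad\text{on }[B,2b(t)]. \tag{23}$$

The two invariants at earlier times imply (I) at the current time. For $a\le x\le DR_0$, Lemma 6 gives $F^{T_*}(x)\le-2\Lambda x$. The value rises by at most $C\tau^2Sx\le\Lambda x$ before $s=S$, and it decreases afterwards. For $x>DR_0$, argument (18) applies again, using (23) and (II) after $T_*$. It remains to prove (II).

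Call level $k$ *steep* if

$$F_k(x)\le-g_kx/3\ \text{ and }\ F_k'\ge-4g_k\ \text{ on }[0,1/B],\qquad F_k\le-2\Lambda B\ \text{ on }[1/B,b(t)].$$

By (17), (20) and (21), the conditions on $[0,1/B]$ hold whenever $g_k\ge B^{m+6}$ and $\beta_k\epsilon_ks\le g_k/100$.

**Step 3: all slopes become large.** Let $s\le S$, so that $\beta_k\epsilon_ks\le1$. Every level with $g_k\ge B^{m+6}$ is steep. Indeed, on $[1/B,2B]$,

$$F_k\le(2B)^{m+4}+2B-g_k/(2B)\le-2\Lambda B,$$

and (I) covers $[2B,b(t)]$.

Let $l\in\{0,\dots,L\}$ be maximal such that $g_k\ge B^{m+6}$ for all $1\le k\le l$. Put $\Pi=g_1\cdots g_l$, with $\Pi=1$ if $l=0$.

Suppose $|Z|\le B$ and $|Y|<\Lambda B$. Working backwards, (I) gives $|x_k|<B$ for $l<k\le L$. Steepness then gives $|x_1|\le3^L\Lambda B/\Pi$. The remaining seeds contribute at most $Ce^{-B^2/2}$ to $h(0)$, so

$$h(0)\le CB/\Pi.$$

Apply Lemma 3 with $\xi_k=1/B$ for $k\le l$ and $\xi_k=a$ for $k>l$. For $k>l$, equations (20)–(22) give $F_k'\ge-e^{2aB}$ on $[0,a]$. Hence

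$$\mathbb P(1\le Y\le2)\ge c\,\phi(a)\,e^{-2LaB}/\Pi .$$

The factor $\Pi$ cancels when we divide the last two bounds. At every level,

$$\nu'(0)=\mathbb E_0U^2\ge e^{-3LaB}\ge S^{-1/10}.$$

At $s=S$ we therefore have $g_k\ge cS^{9/10}$. By (21), $G_k(x)\ge g_kx/(8B^2)$ on $[0,4B]$. With (17) and (20), this gives

$$F^{T_*+S}(x)\le-\sqrt{2S}\,x\qquad\text{on }[0,4B(S)]. \tag{24}$$

**Step 4: large slopes keep growing.** Let $s\ge S$ and assume (II) at earlier times. Then

$$g_k\ge cS^{9/10}+\beta_kc_1(s-S). \tag{25}$$

Thus $g_k\ge B^{m+6}$, and $\beta_k\epsilon_ks\le g_k/100$ by the choice of $\tau_0$.

We also have $F(x)\le-\sqrt s\,x$ on $[0,2B]$. For $s\le2S$, this follows from (24) and (II). For $s>2S$, the transition is nonpositive on this interval at elapsed time $s/2$, by (24), (I) and (II). Invariant (II) then lowers it by at least $csx$. Together with (I), these bounds show that every level is steep.

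Now put $\Pi=g_1\cdots g_L$. Steepness gives

$$|Y|\ge\min\{2\Lambda B,\ 3^{-L}\Pi|x_1|\}\qquad\text{for }|Z|\le B. \tag{26}$$

Combining (26) with Lemma 3, applied with $\xi_k=1/B$ for $k\le L$ and $\xi_{L+1}=2\Lambda B$, yields

$$\mathbb P(|Y|\le y)\le\frac{C(1+y)}\Pi\quad(y<2\Lambda B),\qquad \mathbb P(Y\in I)\ge\frac{c|I|}\Pi\quad\big(I\subset[-2\Lambda B,2\Lambda B]\big). \tag{27}$$

The constants here depend only on $L$.

It follows that $c/\Pi\le h(0)\le C/\Pi$ and that $h(x)\ge ce^{x^2/2}/\Pi$ on $[0,B]$. By (8), $u(x)\ge x/4$ on $[C_3,B]$ for some $C_3$ depending only on the schedule. Equation (27) also gives

$$c\le\mathbb E_0U^2\le C,\qquad \mathbb E_0\cosh(C_3U)\le C.$$

On $[0,C_3]$ we therefore have

$$u(x)\ge\frac{x\,\mathbb E_0U^2}{\mathbb E_0\cosh(C_3U)}-\epsilon x\ge c_1x,$$

where $c_1$ is chosen from these schedule-dependent constants. Together with (23), this proves (II) and closes the induction.

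**Step 5: conclusion.** Suppose $t\ge R_0^{m+1}=\delta^{-10(K+1)}$. Then $t/2\le s\le t$ and $s\ge S^2$. Equation (25) gives $g_k\ge ct$. The bound $\mathbb E_0U^2\le C$ gives $g_k\le S^2+Cs\le Ct$. Hence $\Pi$ has order $t^{K-1}$, and (27) proves the two-sided estimate in Theorem 1.

For a fixed seed $Z\ne0$, the state $x_1=F_0(Z)$ is nonzero and does not change during training. Both $B$ and $\Pi$ tend to infinity, so (26) gives $|Y^t|\to\infty$. □
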